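# The Decision Value of Uncalibrated Provenance: A Minimax Characterization for Arbitrary Channel Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow evaluation scores an alternative next to the production action, and a provenance tag gives evidence about whether both scores came from the same request. The value of such tags is understood when their calibration or ordering is supplied. We determine it when their meaning must be learned. The channel may belong to any dominated family that is closed under making resampling less frequent, and an action may shadow itself. For every such family, we characterize the full-budget minimax regret up to universal constants. At smaller budgets, the bounds match after a logarithmic change in the budget. The governing quantity is a *predictive spectrum*: the average of $1/(s+\widehat Z_k)$, where $\widehat Z_k$ forecasts resampling under a least favorable prior. In particular, weights learned from self-comparisons are minimax optimal, with no convexity or complexity assumption on the family. If a constant fraction of tags is clean and forms an unknown set in a class of VC dimension $d\ge2$, the full-budget low-noise regret with $N$ actions and $T\ge N$ requests is $\Theta(\sqrt{N\min\{N+d,T\}})$. We also obtain exact orders for general contamination profiles and smooth calibrations.

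## 1 Introduction

Scoring two actions on one request cancels the variation they share. The benefit disappears when the shadow worker silently scores an independent request. Anonymous (2026) quantified how much of it a provenance tag recovers. If $Z$ is the probability of resampling given the tag, minimax regret is determined, up to a logarithm, by

$$\mathsf H(s;Z)=\mathbb E\left[\frac1{s+Z}\right],\tag{1}$$

where $s$ is the noise level of a correctly paired comparison.

That result supplies the learner with the map from tags to $Z$, or with its ordering. Some knowledge is needed. The same paper gives channels on $16T^2$ tags that each permit constant regret, while a learner ignorant of the channel suffers $\Omega(\sqrt T)$. Operational records lie between these extremes. They contain worker identifiers, delays and cache states whose meaning is partly known and must be learned from the same shadow budget. We ask:

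*What determines the decision value of provenance whose meaning has to be learned?*

The answer is to replace $Z$ in (1) by a forecast. Imagine being told, after each pair, whether it was resampled, and predicting the next pair's status from its tag. This forecasting problem involves no actions, losses or exploration. We show that it nevertheless determines the minimax regret.

### 1.1 Overview of Our Results

**A characterization for arbitrary families.** Theorem 1 expresses minimax regret through the predictive spectrum. Its constants do not depend on the family, the horizon, the number of actions or the noise class. The converse covers all policies, including those that infer the channel and the best action jointly.

**Self-comparisons replace audits.** The optimal policy learns tag weights by comparing an action with itself, then uses weighted averages on fresh comparisons. Supplying an independent, correctly audited record with every shadow call leaves the lower bound unchanged.

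**Explicit prices for unknown meaning.** For filters of VC dimension $d$, the worst-case price is a water-filling of (1). The regret is that of a calibrated channel with $d$ additional resampled pairs placed among its cleanest tags (Theorem 2). This holds at every budget, without logarithms. Smooth calibrations give a continuum of exponents even when half the tags are exactly clean.

**Related work.** Appendix A.2 compares results and credits the techniques used.

## 2 Settings and Preliminaries

Fix $N\ge2$ actions, a horizon $T$ and a budget $1\le B\le T$. Requests generate i.i.d. loss vectors $Y\in[0,1]^N$. Write $\Delta_a=\mathbb EY_a-\min_b\mathbb EY_b$ and $q_{ab}=\mathbb E(Y_a-Y_b)^2$.

Fix $\gamma\in[1,2]$, $v\ge1$ and $\nu\in[0,1]$, and put $S(\varepsilon)=\min\{1,v\varepsilon^{2-\gamma}+\nu\}$. As in Anonymous (2026), the class $\mathcal V_\gamma(v,\nu)$ consists of laws with an optimal action $a_*$ such that $q_{aa_*}\le S(\Delta_a)$ for all $a$. For $0<\varepsilon\le1$ and $t\ge1$,

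$$S(\varepsilon)\ge\varepsilon,\qquad S(t\varepsilon)\le tS(\varepsilon),\qquad q_{aa_*}\le S(\varepsilon)(1+\Delta_a/\varepsilon).\tag{2}$$

A *channel* $(m,\zeta)$ consists of a law $m$ on a standard Borel tag space $\mathcal C$ and a measurable $\zeta:\mathcal C\to[0,1]$. Each round, the policy selects a production action and an optional shadow action, and observes the production score. A shadow call draws a fresh tag $C\sim m$ and a hidden bit $F\sim\mathrm{Bernoulli}(\zeta(C))$, independently of the requests. The shadow is scored on the production request if $F=0$, and on an independent request if $F=1$. The policy sees this score and $C$.

We extend the earlier protocol in one respect: **the shadow may equal the production action**. This is an A/A comparison, and it consumes budget like any other call. Our lower bounds also hold when such calls are forbidden.

For a family $\Pi$ of channels, let $\mathfrak R(T,B)$ be the minimax expected sum of production gaps over $\mathcal V_\gamma(v,\nu)\times\Pi$. Policies know both classes and make at most $B$ shadow calls in expectation. The policies we construct respect the budget on every path.

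The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. The constant $K$ may change between occurrences.

## 3 Learning with Uncalibrated Provenance

### 3.1 Provenance Model and Predictive Spectrum

**Definition 1.** A *provenance model* is a nonempty set $\Pi$ of channels such that $(m,\zeta)\in\Pi$ implies $(m,\sigma\zeta)\in\Pi$ for all $\sigma\in[0,1]$. It is *dominated* if its tag laws have densities with respect to one probability measure.

Domination is automatic when tags are finite strings.

Let $\pi$ be a finitely supported prior on $\Pi$. Draw a channel from $\pi$, and then i.i.d. *audited records* $(C_k,F_k)$ from that channel. Set

$$\widehat Z_k=\mathbb P_\pi\big(F_k=1\mid C_k,(C_i,F_i)_{i<k}\big).$$

**Definition 2.** The *predictive spectrum* of $\Pi$ is

$$\widehat{\mathsf H}_n(s)=\max\left\{h:\ \mathbb P_\pi\left(\frac1n\sum_{k\le n}\frac1{s+\widehat Z_k}\ge h\right)\ge\frac1{10}\ \text{ for every }\pi\right\}.\tag{3}$$

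For a point-mass prior, the average in (3) is the empirical version of (1). We use a quantile because a very rare tag that discloses the channel can dominate an expectation while almost never helping the learner. Define

$$\mathsf n(\varepsilon)=\min\{n\ge1:\ n\varepsilon^2\,\widehat{\mathsf H}_n(S(\varepsilon))\ge N\},$$

$$\Phi(t)=\sup_{0<\varepsilon\le1}\varepsilon\min\{t,\mathsf n(\varepsilon)\},\qquad \widehat e(b)=\sup\{\varepsilon\in(0,1]:\mathsf n(\varepsilon)>b\}.$$

The quantity $n\widehat{\mathsf H}_n(s)$ is nondecreasing in $n$. By (2), $\mathsf n$ is nonincreasing and $N/\varepsilon\le\mathsf n(\varepsilon)\le3N/\varepsilon^2$.

### 3.2 Learning from Self-Comparisons

For a weight $w:\mathcal C\to[0,1]$ and a scale $s$, write $A(w)=\mathbb E_mw$ and $V(w)=\mathbb E_m[w^2(s+\zeta)]$.

**Definition 3.** Put $s=S(\varepsilon)$ and $A_0=Ns/(n\varepsilon^2)$. An *$(\varepsilon,n)$-rule* with constant $K_0\ge1$ is a randomized map from $n$ audited records to a weight. For every channel in $\Pi$, with probability at least $1/25$, its output must satisfy

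$$A(w)\ge A_0/K_0,\qquad V(w)\le K_0sA_0.\tag{4}$$

**Proposition 1 (From forecasts to weights).** *For every $\varepsilon\in(0,1]$, a dominated model has an $(\varepsilon,\mathsf n(\varepsilon))$-rule with $K_0=80$.*

The policy never sees $F$, but it can simulate audits. Compare an action $p$ with itself, and draw a Bernoulli label whose mean is the squared score difference. Given $C$, this label has mean

$$\sigma\zeta(C),\qquad \sigma=2\operatorname{Var}(Y_p)\le1/2.\tag{5}$$

The result is an audited record from $(m,\sigma\zeta)\in\Pi$. This thinned channel also controls the noise in every comparison against $p$.

The policy works in phases. It serves an anchor action, trains and validates a weight on these simulated audits, and selects the next anchor by a weighted tournament.

**Proposition 2 (From weights to service).** *Let $R>0$. Suppose each $\varepsilon\in(R/B,1]$ admits an $(\varepsilon,n)$-rule with $n\le R/\varepsilon$. Then a policy using at most $B$ rounds incurs expected regret $\lesssim R$ and returns an action $p$ with $\mathbb E\Delta_p^2\lesssim(R/B)^2$. Consequently, $\mathfrak R(T,B)\lesssim TR/B$. The constants depend only on $K_0$.*

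### 3.3 Minimax Guarantees

**Theorem 1.** *For every dominated provenance model,*

$$\mathfrak R(T,T)\asymp\Phi(T).\tag{6}$$

*More generally, put $\Psi(b)=\Phi(T)+\min\{\sqrt{NT},T\widehat e(b)\}$. For a universal $K$ and all $1\le B\le T$,*

$$\Psi(KB)\ \lesssim\ \mathfrak R(T,B)\ \lesssim\ \min\left\{\Psi\!\left(\frac{B}{K\log2T}\right),\ \frac TB\,\Phi(B)\right\}.\tag{7}$$

*The lower bounds do not require domination.*

The converse rests on the following statement.

**Proposition 3 (Necessity of the spectrum).** *Let $0<\varepsilon\le1$ and $1\le t\le3N/\varepsilon^2$. Suppose that, in every environment, a policy makes at most $\mathsf n(\varepsilon)/40000$ shadow calls in expectation during its first $t$ rounds. Its worst-case regret over these rounds is $\gtrsim\varepsilon t$. This remains true if each call comes with an additional independent audited record.*

For a known channel, the KL chain rule proves such bounds. With an unknown channel, later observations can change the interpretation of earlier ones, and the scores themselves carry information about the channel. The relevant information is therefore a sum of leave-one-out posterior precisions. Appendix B.4 bounds that sum by the sequential forecasts in (3).

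## 4 Consequences of the Predictive Spectrum

### 4.1 Filters of Finite VC Dimension

Let $\mathcal U$ be a class of subsets of $\mathcal C$, under the usual measurability conventions. Let $G$ be the distribution function of a variable $Z\in[0,1]$. The model $\Pi(\mathcal U,G)$ contains every channel with the following property: for each $z<1$, some $U\in\mathcal U\cup\{\varnothing\}$ has $m(U)\ge G(z)$ and $\zeta\le z$ on $U$. The learner knows neither these sets nor $m$.

For $d\ge1$, define the water level

$$\lambda_n=\max\{\lambda\in[0,1]:\ n\,\mathbb E(\lambda-Z)_+\le d\}.$$

Raising $Z$ to $Z\vee\lambda_n$ adds $d$ expected resamplings in $n$ calls, unless the level reaches one. For a variable $W\in[0,1]$, let

$$e(u;W)=\sup\{\varepsilon\in(0,1]:\varepsilon^2\mathsf H(S(\varepsilon);W)\le u\}$$

be the calibrated resolution of Anonymous (2026).

**Theorem 2 (Water-filling).** *If $\mathcal U$ has VC dimension at most $d$, then on $\Pi(\mathcal U,G)$,*

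$$\mathfrak R(T,B)\lesssim\min\{\sqrt{NT},\ T\,e(N/B;\,Z\vee\lambda_B)\}.\tag{8}$$

*If $G(1/2)\le1/2$, the reverse inequality holds for some class of dimension $d$. If $d\ge2$ and $Z\in\{0,1\}$ with $\mathbb P(Z=0)=r\in(0,1/2]$, it holds for every class of dimension $d$.*

### 4.2 Explicit Rates

**Corollary 1.** *Let $\gamma=1$ and $\nu=0$.*

*(a) **Unknown clean set.** Let $Z\in\{0,1\}$ with $\mathbb P(Z=0)=r\in(0,1/2]$. For every class of VC dimension $2\le d\le\infty$,*

$$\mathfrak R(T,B)\asymp\min\left\{T,\ \sqrt{NT},\ \frac{T(vN+\sqrt{Nd})}{rB}\right\}.$$

*(b) **Near-clean tails.** Fix $v$ and $G$, with $G(z)\asymp z^\alpha$, $0<\alpha<1$ and $G(1/2)\le1/2$. For $T\ge N+d$, the worst full-budget regret over classes of dimension $d$ has order*

$$\sqrt N\,(N+d)^{\frac{1-\alpha}{2(1+\alpha)}}\,T^{\frac\alpha{1+\alpha}}.$$

*(c) **Smooth calibration.** Fix $N$, $v$, $\ell$ and $0<\beta<1$. Let $\Pi$ consist of the channels with uniform tags on $[0,1]^\ell$, with $m(\zeta=0)\ge1/2$ and $|\zeta(c)-\zeta(c')|\le\|c-c'\|_\infty^\beta$. Then*

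$$\mathfrak R(T,T)=\Theta\big(T^{\ell/(2\ell+2\beta)}\big).$$

In (a), for fixed $N,v,r$, full-budget regret is bounded exactly when the VC dimension is finite. Otherwise it is $\Theta(\sqrt T)$. With $M$ unstructured tags and clean mass at least one half, it is $\Theta(\sqrt{\min\{M,T\}})$, so provenance loses its value at $M\asymp T$. In (c), every channel permits constant regret once calibrated. The entire exponent is the cost of learning the calibration.

## 5 Conclusion

The value of uncalibrated provenance is determined by how well resampling can be forecast. For any dominated provenance model, weights learned from self-comparisons attain this value. Three limitations remain. The upper bounds use A/A calls. The general weight rule comes from a minimax theorem and need not be efficiently computable. For arbitrary models at partial budget, (7) leaves a logarithmic gap in the budget.

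## Reproducibility Statement

The results are mathematical, and no experiments are reported. Beyond elementary probability inequalities, the proofs use the statistical minimax theorem, an empirical Bernstein inequality, the MOSS regret bound and a VC chaining bound. Each is stated where it is used.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Anonymous. The decision value of imperfect provenance: A minimax characterization for shadow evaluation. Manuscript under review, 2026.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

A. Bhat, H. Luo, and A. Saha. One good source is all you need: Near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.

R. J. Carroll. Adapting for heteroscedasticity in linear models. *Annals of Statistics*, 10, 1982.

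S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.

Y. Han, A. Shetty, and J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

L. Le Cam. An extension of Wald's theory of statistical decision functions. *Annals of Mathematical Statistics*, 26, 1955.

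O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

P. M. Robinson. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55, 1987.

E. M. Saad, G. Blanchard, and N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.

H. Strasser. *Mathematical Theory of Statistics*. De Gruyter, 1985.

T. S. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

## A Supplement to Section 1: Overview and related work

### A.1 Proof roadmap

Appendix B.1 proves Proposition 1, B.2–B.3 prove Proposition 2, and B.4–B.5 prove Proposition 3. These three arguments can be read independently, and B.6 combines them. Appendix C proves Theorem 2 and Corollary 1.

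### A.2 Related work and theorem-level comparison

**Paired feedback.** Thune and Seldin (2018) and Saad et al. (2023) exploit correctly paired scores. The closest work is Anonymous (2026), from which we take the channel, the noise class and the spectrum (1). Its Theorem 1 treats a known channel, with a $\log(2N)$ gap. Its ordered policy loses logarithms in $T$, and its Proposition 4 is the impossibility example described in Section 1. It does not characterize families of unknown channels.

**Unknown noise levels.** Carroll (1982) and Robinson (1987) show that estimated variance weights are asymptotically efficient in regular root-$n$ problems. Here variances approach zero, and learning them changes the rate. Compton and Valiant (2024) and Han et al. (2026) study Gaussian observations with unknown variances and no tags. Bhat et al. (2026) let a bandit learner choose among finitely many noisy sources, whereas our tags arrive after the decision. Juditsky and Nemirovski (2009) prove near-optimality of affine estimators over convex parameter sets. Our families need not be convex, and our weights depend on data.

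**Techniques.** Reading an exchangeable sample both forwards and backwards is due to Aden-Ali et al. (2023), who turn leave-one-out bounds into PAC upper bounds. We apply their device to posterior precisions to prove a lower bound. The knockout schedule follows the principle of Even-Dar et al. (2006) and Falahatgar et al. (2017). Appendix C.1 adapts the binomial bagging and retained-versus-omitted argument of Hanneke and Shaeiri (2026) to a squared weight objective. Related analyses appear in Larsen (2023) and Montasser (2026).

## B Supplement to Section 3: The general characterization

### B.1 From forecasts to weights

*Proof of Proposition 1.* Put $n=\mathsf n(\varepsilon)$, $s=S(\varepsilon)$ and $I=N/\varepsilon^2\ge1/s$. First fix a prior. Let $\widehat Z_k(c)$ be its forecast when $C_k=c$, and define

$$w_k(c)=\frac{\mathbf 1\{\sum_{i<k}(s+\widehat Z_i)^{-1}<I\}}{s+\widehat Z_k(c)},\qquad W=\sum_{k\le n}w_k(C_k).$$

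Then $W\le2I$ always, and $\mathbb P(W\ge I)\ge1/10$.

Evaluate $A$ and $V$ at the channel actually drawn. Conditioning with and without this channel gives

$$\mathbb E\sum_kV(w_k)=\mathbb E\sum_kw_k(C_k)^2(s+F_k)=\mathbb EW\le2I.$$

Hence $\sum_kV(w_k)>80I$ has probability at most $1/40$.

Given the channel, $A(w_k)$ is the conditional mean of $w_k(C_k)$. Stop the sum just before its conditional means total more than $I/40$. Markov's inequality for the stopped sum gives

$$\mathbb P\Big(W\ge I,\ \sum_kA(w_k)\le I/40\Big)\le1/40.$$

By convexity of $V$, the weight $w=(s/n)\sum_kw_k\in[0,1]$ satisfies (4) with $K_0=80$, with probability at least $1/20$.

It remains to remove the prior. The statistical minimax theorem applies to a dominated experiment with a compact metric decision space and a bounded loss that is lower semicontinuous in the decision. It equates the minimax risk of randomized rules with the supremum of Bayes risks over finitely supported priors (Le Cam, 1955; Strasser, 1985).

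Let $m_0$ dominate the tag laws. Take the decision space $\{w\in L^2(m_0):0\le w\le1\}$, which is compact and metrizable in the weak topology. For each channel, (4) defines a convex set that is norm-closed by dominated convergence, hence weakly closed. Its failure indicator is therefore lower semicontinuous. Every Bayes risk is at most $19/20$, so some rule has risk at most $24/25$ on all of $\Pi$. ∎

### B.2 One phase of the policy

Constants in B.2–B.3 may depend on $K_0$. Fix an anchor $p$ and an $(\varepsilon,n)$-rule. The policy serves $p$ throughout the phase. Evaluate $A$ and $V$ at the thinned channel (5). We have $nA_0\ge nsA_0\ge1$. Also, (4) forces $A_0\le K_0$, so $n\ge N/K_0$.

**Training and validation.** Run the rule 150 times on fresh simulated audits. Test each output on $n'=\lceil400K_0n\rceil$ further simulated audits $(C_i,F_i')$. Keep the first output satisfying

$$\sum_iw(C_i)\ge\frac{n'A_0}{2K_0},\qquad \sum_iw(C_i)^2(s+F'_i)\le100K_0n'sA_0.\tag{9}$$

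If there is none, end the phase and retain $p$. For a weight $w$, put

$$\xi_1=1\vee\frac{A_0}{A(w)},\qquad \xi_2=1\vee\frac{V(w)}{sA_0},\qquad \Xi=\xi_1^2\xi_2.$$

**Lemma 1 (Validation).** *A weight is accepted with probability at least $31/32$, and $\mathbb E[\Xi^2;\text{acceptance}]\lesssim1$.*

*Proof.* Some output satisfies (4), except with probability $(24/25)^{150}<0.003$. The first such output fails each test with probability at most $1/100$, by Chebyshev's and Markov's inequalities respectively.

A sum of independent $[0,1]$ variables with total mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. It is at most $t$ with probability at most $e^{t-\mu/2}$. The first threshold in (9) is at least 200, so a fixed weight passes that test with probability $\lesssim\xi_1^{-8}$. The second test is passed with probability at most $\exp\{-n'sA_0(\xi_2/4-50K_0)\}$, and hence with probability $\lesssim\xi_2^{-4}$. Both are therefore passed with probability $\lesssim\xi_1^{-4}\xi_2^{-2}=\Xi^{-2}$. Sum over the 150 outputs. ∎

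**Duels.** Condition on an accepted weight $w$, and abbreviate $A=A(w)$ and $V=V(w)$. Put

$$\rho=\Xi(\varepsilon+\Delta_p),\qquad f(x)=\sqrt{1+x/\rho}.$$

Let $D_a$ be the shadow score of $a$ minus the production score of $p$. Then $\mathbb E[D_a\mid C]=\Delta_a-\Delta_p$. Adding and subtracting the loss of $p$ on the shadow's request gives $\mathbb E[D_a^2\mid C]\le2q_{ap}+2\sigma\zeta(C)$. Using $q_{ap}\le2q_{aa_*}+2q_{pa_*}$ and (2),

$$\mathbb E[w(C)^2D_a^2]\le8V\{1+(\Delta_a+\Delta_p)/\varepsilon\}.\tag{10}$$

A duel between an incumbent $a$ and a challenger $b$ has parameters $1\le x\le M$. It takes $k=\lceil Mn/N\rceil$ samples of $\{w(C)D_a-w(C')D_b'\}/2$, each from two fresh calls. Let $\widehat\mu$ and $\widehat q$ be their empirical mean and second moment, and put $r_y=2\sqrt{\widehat qy/k}+4y/k$. The challenger wins if $\widehat\mu>r_x$. The *excess* of the duel is $f(\Delta_{\rm winner})-f(\Delta_a\wedge\Delta_b)$.

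**Lemma 2 (Duels).** *A strictly worse challenger wins with probability at most $4e^{-x}$. The excess has $L^8$ norm $\lesssim\sqrt{x/M}$.*

*Proof.* We use the empirical Bernstein inequality in the form of Anonymous (2026, Lemma 3). For i.i.d. variables in $[-1,1]$ with mean $\mu$ and second moment $q$, with probability at least $1-4e^{-y}$,

$$|\widehat\mu-\mu|\le r_y\le3\sqrt{qy/k}+7y/k.$$

Here $\mu=A(\Delta_a-\Delta_b)/2$. Taking $y=x$ proves the first claim.

On this event for any $y\ge x$, a wrong decision implies $|\mu|\le2r_y$. By (10), $s\ge\varepsilon$ and $1/k\le A_0\varepsilon^2/(Ms)$, it then implies

$$|\Delta_a-\Delta_b|\lesssim\sqrt{\rho(\rho+\Delta_a+\Delta_b)\,y/M}+\rho y/M.$$

Dividing by $\rho\{f(\Delta_a)+f(\Delta_b)\}$ bounds the excess by $K(\sqrt{y/M}+y/M)$. Integrate this tail bound. ∎

**Tournament.** Repeat some actions to form a list of length $2^L\in[N,2N)$. Shuffle it once, and use the same order in all phases. Let $b_0$ be its first entry. For a constant $\eta\in(0,1]$, set $\theta_l=\eta2^{-(L-l)/4}$. For $l=1,\dots,L$:

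1. Run a knockout among positions $2^{l-1}+1,\dots,2^l$. In its round $i$, use $x=1$ and $M=\theta_l^{-2}2^{i/2}$.
2. Let the champion challenge $b_{l-1}$, with $x=2^l$ and $M=\theta_l^{-2}2^l$. Call the winner $b_l$.

The new anchor is $b_L$. The values of $M$ at level $l$ total $\lesssim\theta_l^{-2}2^l$. Summing over levels, the phase takes at most $K_1n$ rounds, where $K_1\ge1$ depends only on $K_0$ and $\eta$.

Fix the order. Let $\Gamma_l$ be the smallest gap in the first $2^l$ positions, and put $\chi_l=f(\Delta_{b_l})-f(\Gamma_l)$. A champion exceeds its block's smallest $f$-value by at most the total excess along the bracket path of the best entry. This total has $L^8$ norm $\lesssim\theta_l\sum_i2^{-i/4}\lesssim\theta_l$. The final duel contributes the same order. Summing over levels up to $l$,

$$\|\chi_l\|_8\lesssim\theta_l.\tag{11}$$

Since $\Gamma_L=0$, we have $\Delta_{b_L}=\rho(2\chi_L+\chi_L^2)$, whose second moment is $\lesssim\eta^2\rho^2$. Average over $w$ using Lemma 1, and fix $\eta$ small enough. For every order, the next anchor $p'$ then satisfies

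$$\mathbb E\Delta_{p'}^2\le\frac{\Delta_p^2}{32}+K\eta^2(\varepsilon+\Delta_p)^2\le\frac{\Delta_p^2+\varepsilon^2}{8}.\tag{12}$$

### B.3 Regret across phases

*Proof of Proposition 2.* Start from any anchor $p_0$. Run phase $k=0,1,\dots$ with $\varepsilon=2^{-k}$, as long as $2K_1R2^k\le B$. Phase $k$ takes at most $K_1R2^k$ rounds, so the total is at most $B$. By (12) and induction, $\mathbb E\Delta_{p_k}^2\le4^{-k}$ for every order. This proves the claim about the returned action.

The regret during the phases is at most $K_1R\sum_k2^k\mathbb E\Delta_{p_k}$. We must bound the sum independently of the number of phases. Let $\delta_k$ be the gap of the tournament winner in phase $k$, and zero if no weight is accepted. Since $\mathbb E\Delta_{p_{k+1}}\le\mathbb E\Delta_{p_k}/32+\mathbb E\delta_k$, it suffices to prove

$$\sum_k2^k\,\mathbb E\delta_k\lesssim1.\tag{13}$$

**Decomposing the winner's gap.** Within a tournament, define

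$$\Omega_l=(\Delta_{b_l}-\Gamma_l)\mathbf 1\{\Gamma_l<\Delta_{b_L}\},$$

$$\Omega_l'=\Omega_l\wedge(\Gamma_{l-1}-\Gamma_l),\qquad \Omega_l''=\Omega_l\mathbf 1\{\Delta_{b_l}>\Delta_{b_{l-1}}\}.$$

Set them to zero if there is no tournament. We claim that $\delta_k\le\sum_{l=1}^L(\Omega_l'+\Omega_l'')$.

For $0\le x<\Delta_{b_L}$, take the least $l$ with $\Gamma_l\le x<\Delta_{b_l}$. It exists because $\Gamma_L=0$, and it is positive because $\Gamma_0=\Delta_{b_0}$. By minimality, either $x<\Gamma_{l-1}$ or $\Delta_{b_{l-1}}\le x$. The sets of $x$ in these two cases have lengths at most $\Omega_l'$ and $\Omega_l''$. Integrating over $x$ proves the claim.

On $\{\Gamma_l<\Delta_{b_L}\}$ we have $f(\Gamma_l)\le1+\chi_L$, so $\Omega_l\le\rho\chi_l(\chi_l+2+2\chi_L)$. Given the anchor and weight, (11) yields $\|\Omega_l\|_4\lesssim\theta_l\rho$. Lemmas 1 and 2 and Hölder's inequality now give, in phase $k$ and for every order,

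$$\|\Omega_l'\|_2\lesssim\theta_l2^{-k},\qquad \|\Omega_l''\|_2\lesssim\theta_le^{-2^l/4}2^{-k}.\tag{14}$$

**Counting possible values.** Suppose nonnegative variables $W_k$ take their nonzero values in one finite set $\mathcal Y$, and $\|W_k\|_2\le\theta2^{-k}$. Then

$$\sum_k2^k\mathbb EW_k\le\sum_{y\in\mathcal Y}\sum_k\min\left\{2^ky,\frac{\theta^2}{2^ky}\right\}\le4\theta|\mathcal Y|.\tag{15}$$

Let $N_l$ count the entries of block $l$ with gap strictly below $\Gamma_{l-1}$. Given the order, $\Omega_l'$ has at most $1+N_l$ possible nonzero values across all phases, and $\Omega_l''$ has at most $2^l$. Under the random order, each entry of block $l$ beats all $2^{l-1}$ earlier-block entries with probability at most $1/(2^{l-1}+1)$. Hence $\mathbb EN_l\le1$.

By (14) and (15), the left side of (13) is

$$\lesssim\sum_l\theta_l\big(1+\mathbb EN_l+2^le^{-2^l/4}\big)\lesssim1.$$

Serving the final anchor for the remaining rounds proves the last assertion. ∎

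### B.4 Information in the signs of comparisons

**The hard family.** Fix $\varepsilon\in(0,1]$, and put

$$s=S(\varepsilon),\qquad u=s/4,\qquad \kappa=10^{-5},\qquad g=\kappa\varepsilon.$$

Choose $\varrho<1/2$ with $2\varrho(1-\varrho)=u$, so that $\varrho\ge g$. Draw a fair bit $E$. Given $E$, draw independent bits $W_a$ with mean $\varrho$, except that $W_j$ has mean $\varrho+g(2E-1)$. Let $P_j$ be the law of the losses $Y_a=\kappa(E\oplus W_a)$. Let $P_0$ be the same construction with $g=0$.

Under $P_j$, every action $a\ne j$ has gap $\kappa^2\varepsilon$, and $q_{aj}=\kappa^2u\le S(\kappa^2\varepsilon)$. Thus $P_j\in\mathcal V_\gamma(v,\nu)$. We use $P_0$ only as a reference measure.

A comparison of $j$ with any other action is described by its tag, the disagreement indicator $X$, and the sign $y=1-2\widetilde Y_j/\kappa$, where $\widetilde Y_j$ is the returned score of $j$. This sign has mean $2g$, and the other action's sign is fair. For $x\in\{0,1\}$, it follows that

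$$\mathbb P(X=1\mid F)=u+(\tfrac12-u)F,\qquad \mathbb E[y\mathbf 1\{X=x\}\mid F]=g.\tag{16}$$

Given $F$, the pair $(X,y)$ is independent of the tag and the channel.

**A nonadaptive experiment.** Draw a channel from $\pi$, and then i.i.d. records $(C_i,F_i,X_i,y_i)$. Give each an independent stamp $U_i\sim\mathrm{Unif}[0,1]$. A record is *signed* if $U_i\le1/N$, and is then observed as $O_i=(U_i,C_i,X_i,y_i)$. Otherwise it is *audited*, and $O_i=(U_i,C_i,X_i,F_i)$.

**Lemma 3 (Indistinguishable signs).** *There are a prior $\pi$ and an integer $k$ with $k+1\ge\mathsf n(\varepsilon)/2$ such that the laws of $(O_1,\dots,O_k)$ under $P_j$ and $P_0$ are within total variation $1/8$.*

The proof uses one martingale fact four times.

**Lemma 4 (Compensators).** *Let $\xi_k\in[0,b]$ be a finite adapted sequence, and let $\bar\xi_k=\mathbb E[\xi_k\mid\mathcal F_{k-1}]$. Then*

$$\mathbb E\Big(\sum\xi_k-2\sum\bar\xi_k\Big)_+\le b,\qquad \mathbb E\Big(\sum\bar\xi_k-2\sum\xi_k\Big)_+\le2b.$$

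*Proof.* Take $b=1$. Convexity gives $\mathbb E[e^{\xi_k}\mid\mathcal F_{k-1}]\le e^{2\bar\xi_k}$ and $\mathbb E[e^{-\xi_k}\mid\mathcal F_{k-1}]\le e^{-\bar\xi_k/2}$. Form the two exponential supermartingales and use $x_+\le e^x$. ∎

*Proof of Lemma 3.* Put $n=\mathsf n(\varepsilon)-1\ge1$. By the definition of $\mathsf n$, some prior gives probability more than $9/10$ to

$$\mathcal G=\{\Sigma<N/\varepsilon^2\},\qquad \Sigma=\sum_{k\le n}\frac1{s+\widehat Z_k}.$$

Work under this prior and $P_j$. Let $O_i^t$ be $O_i$ with its sign erased unless $U_i<t$. For an index set $\Lambda$ not containing $i$, put

$$\tau_t(C_i;\Lambda)=\mathbb P\big(X_i=1\mid C_i,(O_l^t)_{l\in\Lambda}\big)\in[u,1/2].$$

Bayes' formula gives a version that is symmetric in the records in $\Lambda$. Define

$$\phi(i;\Lambda)=\frac{\mathbf 1\{U_i\le1/N\}X_i}{\tau_{U_i}(C_i;\Lambda)^2},\qquad L_k=\sum_{i\le k}\phi(i;[k]\setminus\{i\}),\qquad \phi_k=\phi(k;[k-1]).$$

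Each $\phi$ is at most $b=16/s^2$. Below, $\mathrm{err}(x)$ denotes a nonnegative variable with mean at most $x$.

*Step 1: read the records backwards.* Condition on the multiset $\{O_1,\dots,O_k\}$ and on $O_{k+1},\dots,O_n$. By exchangeability, $\phi_k$ has conditional mean $L_k/k$. These $\sigma$-fields increase as $k$ decreases, and $\phi_k$ is measurable for the next one. Lemma 4 gives

$$\sum_{k\le n}L_k/k\le2\sum_{k\le n}\phi_k+\mathrm{err}(2b).\tag{17}$$

*Step 2: integrate the stamps.* Put $w_{k,t}=1/\tau_t(C_k;[k-1])$ and $Q_t=\sum_{k\le n}X_kw_{k,t}^2$. Apply Lemma 4 with $\mathcal F_{k-1}=\sigma(O_1,\dots,O_{k-1},C_k,X_k)$. Since $U_k$ is independent of this field,

$$\sum_k\phi_k\le2\int_0^{1/N}Q_t\,dt+\mathrm{err}(b).\tag{18}$$

*Step 3: compare the two forecasters.* Fix $t$. Given $O_1^t,\dots,O_{k-1}^t$ and $C_k$, the mean of $X_kw_{k,t}^2$ is $w_{k,t}$. Hence

$$Q_t\le2\sum_kw_{k,t}+\mathrm{err}(b).$$

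Given instead $C_k$ and all earlier complete records, including their bits $F_i$, the mean of $X_k$ is

$$\tau_k^*=u+(\tfrac12-u)\widehat Z_k\ge(s+\widehat Z_k)/4.$$

Lemma 4 in this larger filtration gives $\sum_kw_{k,t}^2\tau_k^*\le2Q_t+\mathrm{err}(2b)$. Now use $2w\le w^2\tau^*/4+4/\tau^*$ and absorb $Q_t/2$ on the left. This yields

$$Q_t\le32\Sigma+\mathrm{err}(3b).\tag{19}$$

*Step 4: choose the sample size.* Since $N\ge2$, (17)–(19) give

$$\sum_{k\le n}L_k/k\le128\Sigma/N+\mathrm{err}(10b).$$

Because $s\ge\varepsilon$, the expectation of the left side on $\mathcal G$ is at most $288/\varepsilon^2$. Some deterministic $k\in[n/2,n]$ therefore satisfies $\mathbb E[L_k;\mathcal G]\le576/\varepsilon^2$.

*Step 5: reveal the signs.* For these $k$ records, first reveal all observations except the signs. By (16), their law does not depend on $g$. Then reveal the signs in increasing order of their stamps. Under $P_0$ they are conditionally fair.

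Under $P_j$, (16) shows that the conditional mean $\beta_i$ of the next sign is $g/\tau$ if $X_i=1$, and $g/(1-\tau)$ if $X_i=0$. Here $\tau=\tau_{U_i}(C_i;[k]\setminus\{i\})$. The expected number of signed records is $k/N\le3/\varepsilon^2$. Thus

$$\mathbb E\Big[\sum_i\beta_i^2;\mathcal G\Big]\le g^2\,\frac{576+12}{\varepsilon^2}=588\kappa^2.$$

By Markov's inequality, $\sum_i\beta_i^2>1/5000$ has probability at most $0.11$.

Modify the process to use fair signs from the first step at which the running sum would exceed $1/5000$. This changes its law by at most $0.11$ in total variation. A sign with mean $\beta$ has KL divergence at most $\beta^2$ from a fair sign. By the chain rule and Pinsker's inequality, the modified law is within $0.01$ of the law under $P_0$. ∎

### B.5 Adaptive transcripts

*Proof of Proposition 3.* Take $\pi$ and $k$ from Lemma 3. Modify the policy so that it makes no shadow calls after its first $M=\lfloor\mathsf n(\varepsilon)/400\rfloor$. Under each $P_j$, this changes the first $t$ rounds with probability at most $1/100$.

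For a fixed $j$, generate the interaction under either $P_j$ or $P_0$ from three infinite tapes, independent given the channel:

- A *signed tape* supplies comparisons of $j$ with another action.
- An *audited tape* supplies $(C,F)$ for all other shadow calls, and supplies the additional audited records.
- A *marginal tape* supplies i.i.d. scores of $j$ when it is served alone or compared with itself.

All remaining scores have the same law under $P_j$ and $P_0$, and can be generated by independent randomness.

Draw $k$ stamps independently of the interaction, and fill the records of Lemma 3 from the starts of the first two tapes. Also reveal the first $\lfloor200t/N\rfloor$ entries of the marginal tape. These have KL divergence at most $800g^2t/N\le2400\kappa^2$. All the revealed data together therefore have total variation at most $0.126$ between $P_j$ and $P_0$.

We next bound the probability that the policy reads beyond the revealed entries. We work under $P_0$, where the law of the interaction does not depend on $j$, and average over $j$. If $Q$ is a nonnegative integer variable independent of $W\sim\mathrm{Bin}(k,x)$, then

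$$\mathbb P(Q>W)\le\mathbb EQ\cdot\mathbb E\frac1{W+1}\le\frac{\mathbb EQ}{(k+1)x}.$$

The signed counts total at most $2M$ over $j$, so their average overrun probability is at most $2M/(k+1)\le0.01$. The audited tape is read at most $2M$ times, giving at most $0.02$. The marginal counts total at most $2t$, giving at most $0.01$ by Markov's inequality.

Let $\mathcal E_j$ be the event that no overrun occurs and $j$ is served at most $t/2$ times. At most one action is served more than $t/2$ times, so the average of $P_0(\mathcal E_j)$ is at least $0.46$. The event is determined by the revealed data and independent randomness. Hence the average of $P_j(\mathcal E_j)$ is at least $0.334$.

Undoing the truncation, some $j$ and some channel in the support of $\pi$ give regret at least $\kappa^2\varepsilon t/2$ with probability at least $1/4$. ∎

### B.6 Proof of Theorem 1

**Lower bounds.** Put $K_2=40000$. If $\mathsf n(\varepsilon)\ge K_2$, apply Proposition 3 with $t=\min\{T,\lfloor\mathsf n(\varepsilon)/K_2\rfloor\}$. Otherwise, the first round alone costs at least $\kappa^2\varepsilon/2$ under some $P_j$. In both cases, regret is $\gtrsim\varepsilon\min\{T,\mathsf n(\varepsilon)\}$. Thus $\mathfrak R(T,B)\gtrsim\Phi(T)$.

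For $\varepsilon<\min\{\sqrt{N/T},\widehat e(K_2B)\}$, Proposition 3 applies with $t=T$. This gives the other term of $\Psi(K_2B)$.

**Upper bounds.** If $\varepsilon>\Phi(B)/B$, the definition of $\Phi$ forces $\mathsf n(\varepsilon)\le\Phi(B)/\varepsilon$. Propositions 1 and 2 give $\mathfrak R(T,B)\lesssim T\Phi(B)/B$, which completes (6).

For the remaining bound, MOSS attains regret $\lesssim\sqrt{NT}$ without shadows (Audibert and Bubeck, 2009). Alternatively, put

$$J=\lceil\log_22T\rceil,\qquad B'=B/(2K_1J),\qquad \varepsilon=2\widehat e(B').$$

If $\varepsilon>1$, the trivial bound $T$ suffices. Otherwise $\mathsf n(\varepsilon)\le B'$. Apply Proposition 2 with budget $B/2$ and $R=\Phi(B)$, and then run $J$ phases at resolution $\varepsilon$. These phases use at most $B/2$ rounds.

By (12), after $i$ of them the expected anchor gap is at most $8^{-i/2}\min\{1,K\Phi(B)/B\}+\varepsilon$. Serving the last anchor thereafter gives total regret $\lesssim\Phi(B)+T\varepsilon+1$. Since $1\le\Phi(B)\le\Phi(T)$, choosing the better of the two policies proves (7). ∎

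## C Supplement to Section 4: Explicit models

We use two scaling facts. By (2), the function $\mathsf J(\varepsilon)=\varepsilon^2\mathsf H(S(\varepsilon);W)$ is continuous and satisfies $\mathsf J(\varepsilon)\le\varepsilon$ and $\mathsf J(t\varepsilon)\ge t\mathsf J(\varepsilon)$ for $t\ge1$. Also, $\lambda\mapsto\mathbb E(\lambda-Z)_+$ is convex and vanishes at zero. Consequently,

$$e(tu;W)\le t\,e(u;W),\qquad \lambda_{n/t}\le t\lambda_n\qquad(t\ge1).\tag{20}$$

### C.1 A weight rule for VC filters

The rule below is explicit, so domination is not needed.

**Lemma 5.** *Let $s=S(\varepsilon)$ and $h=\mathsf H(s;Z\vee\lambda_n)$. If $n\varepsilon^2h\ge N$, then $\Pi(\mathcal U,G)$ has an $(\varepsilon,2n)$-rule with a universal constant.*

*Proof.* Here $A_0=Ns/(2n\varepsilon^2)\le sh/2$. Let $K_3\ge1$ be a large universal constant. If $h\le K_3$, the constant weight $A_0/K_3$ satisfies (4). Assume $h>K_3$, so that $\lambda_n<1$. With $b=s+\lambda_n$,

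$$d/n=\mathbb E(\lambda_n-Z)_+\le bG(\lambda_n)\le b^2h.\tag{21}$$

Let $\mathcal W$ be the convex hull of the indicators of $\mathcal U\cup\{\varnothing,\mathcal C\}$. For any tags $c_i$, real coefficients $a_i$ and independent fair signs $\epsilon_i$,

$$\mathbb E\sup_{w\in\mathcal W}\Big|\sum_i\epsilon_ia_iw(c_i)\Big|\lesssim\sqrt d\,\|a\|_2.\tag{22}$$

This is Dudley's entropy integral combined with the VC covering bound for the measure proportional to $a_i^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

**A good weight exists.** For $j\ge0$, let $U_j$ be the set promised at level $2^jb$, taking $U_j=\mathcal C$ once $2^jb\ge1$. Put $w_0=\sum_j2^{-j-1}\mathbf 1_{U_j}\in\mathcal W$. If $j(z)$ is the least $j\ge0$ with $z\le2^jb$, then

$$A(w_0)\ge\mathbb E2^{-j(Z)}\ge bh/2,\qquad w_0\cdot(s+\zeta)\le2^{-j(\zeta)}(s+\zeta)\le2b.$$

Scaling down gives $w_*\in\mathcal W$ with $A(w_*)=bh/2$ and $V(w_*)\le b^2h$.

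**Controlling the mass.** Let $\mathcal W'$ contain the weights in $\mathcal W$ whose average over the first $n$ tags is at least $3bh/8$. It is convex and contains the constant one. By (21), $\sqrt{d/n}\le bh/\sqrt{K_3}$. For large $K_3$, symmetrization and (22) show that, with probability at least $9/10$, all empirical masses are accurate to $bh/8$. Condition on such a first sample. Then $w_*\in\mathcal W'$, and $A\ge bh/4$ throughout $\mathcal W'$.

**Controlling the second moment.** Index the remaining records by $[n]$. For an index set $\Lambda$, put

$$\langle w,w'\rangle_\Lambda=\sum_{i\in\Lambda}(s+F_i)w(C_i)w'(C_i).$$

Let $w_\Lambda$ minimize $\|w\|_\Lambda^2$ over $\mathcal W'$ to within one, using only the multiset of records in $\Lambda$. Let $\bar w\in\mathcal W'$ be the average of $w_\Lambda$ over all $\Lambda\subseteq[n]$.

For the analysis, add an independent record $n+1$. Let $\widetilde w$ be the corresponding average over $\Lambda\subseteq[n+1]$, and omit the subscript for inner products over $[n+1]$. The average over subsets omitting a given record is at most $2\widetilde w$ pointwise. Exchangeability therefore gives

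$$\mathbb EV(\bar w)\le\frac{4}{n+1}\,\mathbb E\|\widetilde w\|^2.$$

Fix the records, draw $\Lambda$ uniformly, and put $\epsilon_i=1-2\cdot\mathbf 1\{i\in\Lambda\}$. By Cauchy–Schwarz, (22) and $s+F_i\le2$,

$$\begin{aligned}\|\widetilde w\|^2&=\mathbb E_\Lambda\Big[2\langle\widetilde w,w_\Lambda\rangle_\Lambda+\sum_i\epsilon_i(s+F_i)\widetilde w(C_i)w_\Lambda(C_i)\Big]\\&\le\|\widetilde w\|\Big(2\sqrt{\|w_*\|^2+1}+K\sqrt d\Big).\end{aligned}$$

Thus $\mathbb EV(\bar w)\lesssim V(w_*)+d/n\lesssim b^2h$.

Output $w=A_0\bar w/(bh)\in[0,1]$. It has $A(w)\ge A_0/4$. With conditional probability at least $1/2$, it also has $V(w)\lesssim A_0^2/h\le sA_0$. ∎

*Upper bound in Theorem 2.* Put $\varepsilon_*=e(N/B;Z\vee\lambda_B)$. The case $\varepsilon_*=1$ is trivial. Otherwise,

$$B\varepsilon_*^2\,\mathsf H(S(\varepsilon_*);Z\vee\lambda_B)=N,\qquad B\varepsilon_*\ge N.$$

For $\varepsilon=t\varepsilon_*\le1$ with $t\ge1$, take $n=\lceil B/t\rceil$. By (2) and (20),

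$$\mathsf H(S(\varepsilon);Z\vee\lambda_n)\ge\mathsf H(S(\varepsilon_*);Z\vee\lambda_B)/t.$$

Lemma 5 therefore applies, and $2n\le4B\varepsilon_*/\varepsilon$. Use Proposition 2 with $R=4B\varepsilon_*$, or use MOSS. ∎

### C.2 Least favorable priors

**Lemma 6 (Hidden blocks).** *Fix a tag law $m$ and disjoint blocks $\mathcal C_1,\dots,\mathcal C_d$, where $d\ge d_0$ for a universal $d_0$. Let $\zeta^0\le\zeta^1$ agree outside the blocks, with $\zeta^1\le1/2$ wherever they differ. Suppose*

$$B\,\mathbb E_m[(\zeta^1-\zeta^0)\mathbf 1_{\mathcal C_i}]\le2\quad\text{for every }i.$$

*Suppose also that $\Pi$ contains every channel that uses $\zeta^1$ on at most $d/2$ marked blocks and $\zeta^0$ elsewhere. Then*

$$\mathfrak R(T,B)\gtrsim\min\{\sqrt{NT},\ T\,e(N/B;\zeta^1(C))\}.$$

*The same conclusion holds, without blocks, whenever $(m,\zeta^1)\in\Pi$.*

*Proof.* Mark blocks independently with probability $1/4$, and condition on at most $d/2$ marks. Let $\mathcal S$ be the event of at most $d/2-1$ marks. For large $d_0$, its prior probability is at least $0.99$. By Doob's inequality, with probability at least $0.98$, its posterior probability stays at least $1/2$ at all times.

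Let $\pi_{k,i}$ be the posterior probability that block $i$ is marked, given $k-1$ records. Put

$$\Lambda_{k,i}=\prod_{l<k}\big\{1+2(\zeta^1-\zeta^0)(C_l)\mathbf 1\{C_l\in\mathcal C_i\}\big\}.$$

Take a configuration in $\mathcal S$ with block $i$ unmarked. Marking it gives an allowed configuration. This divides the prior mass by three and the likelihood by at most $\Lambda_{k,i}$. The posterior probability of $\mathcal S$ is therefore at most $4\Lambda_{k,i}\pi_{k,i}$.

The tag $C_k$ carries no information about the marks. On the event above, for $C_k\in\mathcal C_i$,

$$\frac1{s+\widehat Z_k}\le\frac1{\pi_{k,i}(s+\zeta^1(C_k))}\le\frac{8\Lambda_{k,i}}{s+\zeta^1(C_k)}.$$

Outside the blocks, $\widehat Z_k=\zeta^1(C_k)$. For $k\le n=\lceil K_2B\rceil$, the variable $\Lambda_{k,i}$ is independent of $C_k$ and has mean at most $e^{4n/B}\lesssim1$. By Markov's inequality, with probability more than $9/10$,

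$$\sum_{k\le n}\frac1{s+\widehat Z_k}\lesssim B\,\mathsf H(s;\zeta^1(C)).$$

If $(m,\zeta^1)\in\Pi$, the point-mass prior gives this bound directly. By (20), $\widehat e(K_2B)\gtrsim e(N/B;\zeta^1(C))$. Apply the lower bound of B.6. ∎

*Lower bounds in Theorem 2.* Use tags $(i,x)\in[d]\times[0,1]$ and the class

$$\mathcal U=\{I\times[0,z]:I\subseteq[d],\ z\in[0,1]\}.$$

A shattered set has at most one point in each column $\{i\}\times[0,1]$, and $[d]\times\{0\}$ is shattered. The VC dimension is therefore $d$.

Draw $i$ uniformly, and draw $x$ independently with distribution function $\min\{1,2G\}$. As measures, the law of $x$ is at most twice the law of $Z$. Take the columns as blocks, and put

$$\lambda=\lambda_B\wedge\tfrac12,\qquad \zeta^0=x,\qquad \zeta^1=x\vee\lambda.$$

These channels belong to the model. For $z<\lambda$, the unmarked columns up to height $z$ have mass at least $G(z)$. For $z\ge\lambda$, all columns can be used.

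The block condition holds because $(B/d)\cdot2\,\mathbb E(\lambda-Z)_+\le2$. Also, $\mathsf H(s;\zeta^1(C))\le4\mathsf H(s;Z\vee\lambda_B)$. Lemma 6 and (20) prove the result for $d\ge d_0$.

For $d<d_0$, apply the last assertion of Lemma 6 to $\zeta^0$. Since

$$\mathsf H(s;Z)-\mathsf H(s;Z\vee\lambda_B)\le\frac{\mathbb E(\lambda_B-Z)_+}{s^2}\le\frac d{Bs^2}$$

and $S(\varepsilon)\ge\varepsilon$, we have $e(N/B;Z\vee\lambda_B)\le e((N+d)/B;Z)\lesssim e(N/B;Z)$.

Finally, suppose $Z\in\{0,1\}$. Use the construction with $d-1$ columns, which changes $\lambda_B$ by at most a factor of two. Merge all tags of height one. The resulting $d$ tags can be placed on a shattered set of any class of dimension $d$, with $\zeta=0$ off that set. ∎

### C.3 Proof of Corollary 1

**(a)** Here $\lambda_B=\min\{1,d/(rB)\}$, and

$$\mathsf H(S(\varepsilon);Z\vee\lambda_B)\asymp1+\frac r{v\varepsilon+d/(rB)}.$$

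Solve for the resolution and apply Theorem 2. For $d=\infty$, the lower bound holds with every finite $d$, and MOSS gives the upper bound.

**(b)** The tail condition gives $\mathbb E(\lambda-Z)_+\asymp\lambda^{1+\alpha}$ and $\mathsf H(s;Z\vee\lambda)\asymp(s+\lambda)^{\alpha-1}$. Hence $\lambda_T\asymp(d/T)^{1/(1+\alpha)}$. The resolution solves $T\varepsilon^2\asymp N(\varepsilon+\lambda_T)^{1-\alpha}$, which gives the stated order.

**(c)** Let $M=\lceil T^{1/(\ell+\beta)}\rceil$, and divide the tag space into $d=M^\ell$ cubes of side $1/M$.

The cubes meeting $\{\zeta=0\}$ have total mass at least $1/2$, and $\zeta\le M^{-\beta}$ on them. Apply (8) to the class of unions of cubes, with $Z$ uniform on $\{M^{-\beta},1\}$. Since $\lambda_T\le M^{-\beta}+2d/T=O(d/T)$, the regret is $O(\sqrt d)$.

For the lower bound, take $\zeta^0=0$ and $\zeta^1(c)=\frac12\operatorname{dist}_\infty(c,\partial)^\beta$, where $\partial$ is the union of the cube boundaries. Marking at most half of the cubes gives a channel in $\Pi$. The block condition holds because $TM^{-\ell-\beta}\le1$. Since $\beta<1$, we have $\mathbb E[1/\zeta^1(C)]=O(M^\beta)$. For large $T$, Lemma 6 gives regret

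$$\Omega\big(\sqrt{TM^{-\beta}}\big)=\Omega(\sqrt d).$$

Finally, $\sqrt d=\Theta(T^{\ell/(2\ell+2\beta)})$. ∎
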